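# Exact Limits of Pipelined Computation and Communication for Latency-Constrained Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A device offloads its training set, packet by packet, to an edge processor that trains while it receives and must deliver a model by a deadline. For smooth strongly convex losses, this paper determines the smallest expected optimality gap that any first-order learner can guarantee. The answer is a sum over samples, in which each sample is charged the optimal offline error for the updates that follow its arrival. One accelerated recursion attains all these terms at once, without knowing the packet schedule. The formula is exact, for every schedule, when the data enter the loss linearly. For general losses it is always a lower bound, and it is asymptotically exact for large datasets that are almost fully delivered. It shows that computation acts as a random delay of about $(\sqrt2-1)\sqrt\kappa$ updates on average, where $\kappa$ is the condition number. It also shows that shrinking packets reduce the excess latency for $N$ samples from order $\log N$ to the optimal order $\log^*N$.

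## I. Introduction

In edge learning, a model may be trained at a network node on data that first have to cross a communication link. Skatchkovsky and Simeone [1] proposed to overlap transmission and training, and asked which packet size gives the lowest training loss at a deadline. They chose it by minimizing an upper bound for Stochastic Gradient Descent (SGD). This leaves open what the best learner and the best schedule can achieve. Constants matter here, because any pipelined protocol can be simulated without pipelining in twice the time.

Earlier work offers order-wise bounds for changing objectives and exact bounds for fixed ones. Growing datasets are studied in [2]–[4] and drifting objectives in [5]–[7]. In particular, [5] determines the tracking error under bounded drift up to a constant factor, and [7] splits the error of an idealized optimizer into statistical and delay terms, also up to constants. For a fixed smooth strongly convex objective, the exact minimax distance to the minimizer was found in [8], [9]. The exact minimax optimality gap was found recently by Drori [10], which is the closest result to ours.

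In this work, we obtain the exact minimax gap when the objective is revealed during the run. Packets turn out not to compete for the processor: one sequence of gradient evaluations serves every packet as well as an optimal method devoted to that packet alone. This holds even though the objective need not be quadratic.

Sec. II and Sec. III give the model and the assumptions. Sec. IV states the results, Sec. V evaluates them on an example, and Sec. VI lists what remains open. Proofs are in the appendices.

## II. System model

The device holds samples $x_1,\dots,x_N$. By time $T$, the edge node must output a vector $\hat w\in\mathbb R^d$ that approximately minimizes

$$\mathcal L(w)=\frac1N\sum_{n=1}^N\ell(w,x_n).$$

As in [1], sending a sample takes one time unit, a packet has overhead $n_o$, and an update takes time $\tau_p$. A *schedule* is a list of packet sizes $N_1,\dots,N_B$ with sum at most $N$. Samples are sent in order, and packet $j$ arrives at time $t_j=\sum_{i\le j}(N_i+n_o)$.

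In an update, the learner picks a point $w$ and obtains $\ell(w,x_n)$ and $\nabla\ell(w,x_n)$ for all samples stored when the update starts. It has no other access to the losses, but it may be randomized and has unlimited memory and arithmetic. Our lower bounds therefore cover the single-sample updates of [1], as well as minibatches of any size.

Postponing an update can only enlarge the stored set. We may thus run the updates back to back, ending at $T$. Sample $n$ in packet $j$ then takes part in

$$q_n=\max\{0,\lfloor (T-t_j)/\tau_p\rfloor\}$$

updates, and we put $q_n=0$ for unsent samples. There are $K=q_1$ updates, and we assume $K\ge1$. Update $k$ sees $n_k=|\{n:q_n\ge K+1-k\}|$ samples. Note that $n_{K+1}=N$.

## III. Technical assumptions

- **(A1)** Each $\ell(\cdot,x)$ is $L$-smooth and $c$-strongly convex, with $\kappa=L/c>1$.
- **(A2)** The samples are independent. There is a deterministic $w^\circ$ such that $\mathrm E\nabla\ell(w^\circ,x_n)=0$ and $\mathrm E\|\nabla\ell(w^\circ,x_n)\|^2\le\sigma^2$ for all $n$.
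- **(A3)** $\|\mathrm E\nabla\ell(0,x_n)\|\le G$ for all $n$.

For a given schedule, the minimax gap is

$$\mathcal E^*=\inf_{\text{learners}}\ \sup\ \mathrm E\big[\mathcal L(\hat w)-\min\mathcal L\big],$$

where the supremum is over all dimensions, losses and distributions satisfying (A1)–(A3).

We say that the data enter *linearly* if

$$\ell(w,x)=h(w)-\langle t(x),w\rangle,\qquad \mathrm E\,t(x_n)=0. \tag{1}$$

Here $h$ is any function allowed by (A1). Regularized log-linear models have this form when the statistic $t$ is centered. In this model an update returns $h(w)$, $\nabla h(w)$ and the statistics of the newly stored samples, so it requires only one gradient evaluation. We denote the corresponding minimax gap by $\mathcal E^*_{\rm lin}$.

## IV. Convergence analysis

Write $\delta=\kappa^{-1/2}$, $M=\kappa-1$ and $m=M/\kappa$. Let $\psi_0=1$ and $\psi_q=(1-a_q)^2\psi_{q-1}$, where $a_1=\beta_1=\delta$ and, for $q\ge2$,

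$$a_q\in(\delta,1)\ \text{ solves }\ Ma_q^2-m=(1-a_q)^2\psi_{q-1},\qquad \beta_q=\frac{2(1-a_q)}{Ma_q}. \tag{2}$$

The root exists and is unique, since on $[\delta,1]$ the left side increases from zero and the right side decreases to zero. Appendix A shows that

$$e^{-1/2}(1-\delta)^{2q}\le\psi_q\le(1-\delta)^{2q},\qquad \sum_{q\ge1}\psi_q=(\sqrt2-1)\sqrt\kappa+O(1). \tag{3}$$

The learner uses a surrogate objective $F_k$ and a factor $\rho_k$.

- Under (1), $F_k(w)=h(w)-\frac1N\sum_{n\le n_k}\langle t(x_n),w\rangle$ and $\rho_k=1$.
- For general losses, $F_k(w)=\frac1{n_k}\sum_{n\le n_k}\ell(w,x_n)$ and $\rho_k=n_k/n_{k+1}$.

Starting from $w_1=s_1=0$, it computes, for $k=1,\dots,K$ and $q=K+1-k$,

$$\begin{aligned}
v_k&=s_k-\nabla F_k(w_k),\\
w_{k+1}&=w_k+a_qv_k/c-s_k/L,\\
s_{k+1}&=\rho_k(1-\beta_q)\big(\nabla F_k(w_{k+1})+(1-a_q)v_k\big).
\end{aligned} \tag{4}$$

The output is $\hat w=w_{K+1}$. Update $k+1$ supplies both $\nabla F_k(w_{k+1})$ and $\nabla F_{k+1}(w_{k+1})$, and $s_{K+1}$ is used only in the analysis. Hence (4) takes exactly $K$ updates.

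**Theorem 1.** *For every schedule and deadline,*

$$\mathcal E^*\ \ge\ \mathcal E^*_{\rm lin}\ =\ \Psi:=\frac1{2c}\Big(G^2\psi_K+\frac{\sigma^2}{N^2}\sum_{n=1}^N\psi_{q_n}\Big), \tag{5}$$

*and recursion (4) attains $\mathcal E^*_{\rm lin}$. If the samples are also required to be identically distributed, both minimax gaps are at least*

$$\frac{m}{m+\psi_{\max\{q_N,1\}}}\,\Psi\ \ge\ \frac\Psi2 . \tag{6}$$

*Proof:* Appendices B and C.

For $\sigma=0$, (5) is the offline problem with a bound on the initial gradient, solved for deterministic methods in [10, Theorem 2.3]. The numbers $\psi_q$ are therefore those of [10] in another parametrization. The new statement is that the offline optima for all the horizons $q_1,\dots,q_N$ are attained together.

The coefficients of (4) depend only on $L$, $c$ and the number of updates left. If retransmissions make the schedule random, independently of the data, the same learner therefore guarantees $\mathrm E\Psi$.

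The next result extends the formula to general losses, which include ridge and regularized logistic regression with bounded covariates.

**Theorem 2.** *Assume (A1)–(A3).*

*(a) If $n_1\ge(1-\varepsilon)N$ with $1/N\le\varepsilon\le1/2$, then the expected gap of (4) is at most*

$$(1+3\kappa\sqrt\varepsilon)^2(1-\varepsilon)^{-6\kappa^{3/2}}\,\Psi .$$

*(b) Fix $L,c,G,\tau_p$ and $\sigma>0$, and let $N\to\infty$. Take any deadlines and schedules for which $n_K=N-o(N)$ and the largest packet after the first has $o(N)$ samples. Then $\mathcal E^*=(1+o(1))\Psi$, and (4) attains this value.*

*Proof:* Appendix D.

Theorem 1 also has a version for noisy, quantized or coded transmission. Let $\mathcal L(w)=h(w)-\langle b,w\rangle$, where $h$ is deterministic and satisfies (A1), $b$ is square integrable, and $\|\nabla h(0)-\mathrm Eb\|\le G$. At update $k$, a receiver hands the learner the conditional mean $\hat b_k$ of $b$ given all channel outputs so far. Define

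$$\mathrm{mmse}_k=\mathrm E\|b-\hat b_k\|^2\quad(1\le k\le K),\qquad \mathrm{mmse}_k=G^2+\mathrm E\|b-\mathrm Eb\|^2\quad(k\le0).$$

**Corollary 1.** *Let $\Theta\ge0$ be an integer random variable with $\Pr[\Theta\ge q]=\psi_q$. With $F_k=h-\langle\hat b_k,\cdot\rangle$ and $\rho_k=1$, recursion (4) satisfies*

$$\mathrm E[\mathcal L(\hat w)-\min\mathcal L]\le\frac1{2c}\,\mathrm E_\Theta[\mathrm{mmse}_{K-\Theta}].$$

*For every given mmse sequence, no learner that knows $b$ only through the estimates $\hat b_k$ has a smaller worst-case gap.*

*Proof:* Appendix E.

Unlimited computation would guarantee $\mathrm{mmse}_K/(2c)$. Finite computation thus has the effect of moving the deadline forward by $\Theta$ updates. The law of $\Theta$ does not depend on the link, and its mean is $(\sqrt2-1)\sqrt\kappa+O(1)$ by (3).

We now return to the choice of packets. The arrival time of a packet depends only on how many packets and samples have been sent up to it. Minimizing (5) over all schedules is therefore a shortest-path problem on $O(N^2)$ nodes. To describe the optimum, let $\theta=\tau_p/(2\ln\frac1{1-\delta})$, and let $\log^*N$ be the number of natural logarithms needed to bring $N$ to at most one.

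**Corollary 2.** *Fix positive $L,c,G,\sigma,\tau_p,n_o$. Let $T^*$ be the infimum of the deadlines at which some schedule has $\mathcal E^*\le\sigma^2e^{-\Lambda}/(2cN^2)$. Uniformly in $N\ge2$ and $\Lambda\ge1$,*

$$T^*=N+\theta\Lambda+n_o\log^*N+O(1).$$

*Packets of equal size require a deadline of at least $N+\theta\Lambda+\theta\ln N-O(1)$. Both statements also hold under (1), and for identically distributed samples.*

*Proof:* Appendix E.

In the schedule that attains this latency, the first packet carries almost all the data. Each later packet has size logarithmic in that of its predecessor.

## V. Numerical example

Take $\kappa=4$, for which $(\psi_1,\dots,\psi_4)\approx(0.25,\ 0.0579,\ 0.0142,\ 0.00353)$. Let $N=10^4$, $T=10500$, $\tau_p=100$, $n_o=10$ and $G=\sigma$. The table evaluates (5) in units of $\sigma^2/(2cN^2)$.

| Packet sizes | $\mathcal E^*_{\rm lin}$ |
|---|---|
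| one packet of 10000 | $3.5\times10^5$ |
| one packet of 9490 | $596$ |
| ten packets of 1000 | $3.5$ |
| 8190, 1490, 190, 90, 40 | $0.28$ |

The first two rows confirm, for the best possible learner, the observation in [1] that withholding samples can help. The last two show a further gain of more than a factor of ten from unequal packets.

## VI. Conclusions

The minimax gap of pipelined learning is the arrival profile of the data weighted by the optimal offline convergence curve. This reduces packet design to an explicit deterministic problem. Three limitations remain. The converse is a worst case over the dimension. For identically distributed samples, (6) is sharp as $q_N\to\infty$, but otherwise leaves a factor of at most two. Finally, Theorem 2 uses the gradients of all stored samples in each update. For general losses with single-sample updates, we have proved only the lower bound.

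## Appendix A: The coefficients

Let $\alpha_q=2\psi_q/(m+\psi_q)$ for $q\ge1$. This sequence decreases from $\alpha_1=1-\delta$, and $\psi_q=m\alpha_q/(2-\alpha_q)$. For $q\ge2$, (2) reads $m+\psi_q=Ma_q^2$, and it gives

$$\alpha_qa_q=\psi_{q-1}(1-a_q)\beta_q,\qquad 2\alpha_q=M\psi_{q-1}\beta_q^2,\qquad \alpha_q=m(1-\beta_q)\alpha_{q-1}. \tag{7}$$

The first two identities follow by substituting $\alpha_q=2\psi_q/(Ma_q^2)$. The third follows from $M+m=m(M+2)$ and

$$\frac{\alpha_q}{\alpha_{q-1}}=\frac{m(1-a_q)^2+\psi_q}{Ma_q^2}=\frac{(M+m)a_q-2m}{Ma_q}.$$

The last two identities in (7) imply

$$M\beta_q^2=2(2-\alpha_{q-1})(1-\beta_q). \tag{8}$$

Hence $\beta_q<1$. Also $\beta_q\ge\delta$, since otherwise $M\beta_q^2<m<2(1-\delta)<2(1-\beta_q)$.

We now prove (3). The upper bound on $\psi_q$ holds because $a_q\ge\delta$. For $q\ge2$ we have $a_q^2-\delta^2=\psi_q/M$, so

$$\frac{1-\delta}{1-a_q}-1\le\frac{\psi_q}{2M\delta(1-a_q)}\le\frac{(1-\delta)^{2q-1}}{2M\delta}.$$

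The right sides sum over $q\ge2$ to $(1-\delta)^3/(2m(2-\delta))\le1/4$, which gives the lower bound.

Next, $\psi_q-\psi_{q+1}=M(a_q^2-a_{q+1}^2)$ for $q\ge2$, which rearranges to

$$\psi_q=M(a_q-a_{q+1})\,\frac{a_q+a_{q+1}}{a_{q+1}(2-a_{q+1})}.$$

Here $a_q\le\sqrt2\,\delta$ and $1\le a_q/a_{q+1}\le1/(1-a_{q+1})$. As $\delta\to0$, the fraction is therefore $1+O(\delta)$ uniformly in $q$. Since $a_2=\sqrt2\,\delta(1+O(\delta))$ and $a_q\to\delta$, telescoping gives the sum in (3). ∎

## Appendix B: Proof of Theorem 1, achievability

From now on we scale the losses so that $c=1$. Indexing coefficients from the horizon is an idea from [11], [12], and our potential builds on the primal-dual view of acceleration in [13].

For a 1-strongly convex, $\kappa$-smooth $F$, let $\phi=F-\frac12\|\cdot\|^2$ and

$$H_F(w,u)=\sup_z\{\phi(w)+\langle\nabla\phi(w)-u,z-w\rangle-\phi(z)\},\qquad \Gamma_F(w,u)=H_F(w,u)-\frac{\|u\|^2}{2M}.$$

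Adding a linear function to $F$ does not change $H_F$. For $f$ in the same class and $\rho\in(0,1]$, convexity of $f-\frac12\|\cdot\|^2$ gives

$$H_{\rho F+(1-\rho)f}(w,\rho u)\le\rho H_F(w,u). \tag{9}$$

Moreover, $F(w)-F(z)$ equals the expression in braces plus $\langle u-\nabla F(w),z-w\rangle-\frac12\|z-w\|^2$. Hence

$$F(w)-\min F\le H_F(w,u)+\tfrac12\|u-\nabla F(w)\|^2. \tag{10}$$

The conjugate of a convex $M$-smooth function is $1/M$-strongly convex. So $\chi=\phi^*-\|\cdot\|^2/(2M)$ is convex, and it has the subgradient $\bar w=w-p/M$ at $p=\nabla\phi(w)$. In these terms,

$$\Gamma_F(w,u)=\chi(p-u)-\chi(p)+\langle\bar w,u\rangle .$$

Thus $\Gamma_F(w,\cdot)$ is convex, nonnegative and zero at the origin.

**Lemma 1.** *Let $v=s-\nabla F(w)$, $w^+=w+av-s/\kappa$ and $g=\nabla F(w^+)+(1-a)v$. For $\lambda\in(0,1]$,*

$$\Gamma_F(w^+,\lambda g)\le\lambda\big[\Gamma_F(w,ms)+a\langle g,v\rangle-\|g\|^2/M\big].$$

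*Proof:* We may assume $\Gamma_F(w,ms)<\infty$. Define $p^+$ and $\bar w^+$ from $w^+$ as above. Substitution gives $p^+-g=p-ms$ and $\bar w^+-\bar w=av-g/M$. Since $\chi(p)-\chi(p^+)\le\langle\bar w,p-p^+\rangle$,

$$\Gamma_F(w^+,g)-\Gamma_F(w,ms)=\chi(p)-\chi(p^+)+\langle\bar w^+,g\rangle-\langle\bar w,ms\rangle\le\langle\bar w^+-\bar w,g\rangle .$$

This is the claim for $\lambda=1$. Convexity gives it for $\lambda<1$. ∎

Put $F_{K+1}=\mathcal L$ and $v_{K+1}=s_{K+1}-\nabla\mathcal L(w_{K+1})$. With $q=K+1-k$, define

$$V_k=\alpha_q\Gamma_{F_k}(w_k,ms_k)+\frac{\psi_q}2\|v_k\|^2\quad(k\le K),\qquad V_{K+1}=H_{\mathcal L}(w_{K+1},s_{K+1})+\frac12\|v_{K+1}\|^2 .$$

Then $V_1=\frac12\psi_K\|\nabla F_1(0)\|^2$. By (10), the final gap is at most $V_{K+1}$.

**Lemma 2.** *Let $\Delta_k=\rho_k\nabla F_k(w_{k+1})-\nabla F_{k+1}(w_{k+1})$ and $\tilde v_k=v_{k+1}-\Delta_k$. Then $\tilde v_k$ is determined by $F_1,\dots,F_k$ and the schedule, and*

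$$2V_{k+1}\le\big(2V_k-\psi_{q-1}\|\tilde v_k\|^2\big)+\psi_{q-1}\|\tilde v_k+\Delta_k\|^2. \tag{11}$$

*The term in parentheses is nonnegative, and $\psi_{q-1}\|\nabla F_k(w_{k+1})\|^2\le8\kappa V_k$.*

*Proof:* Write $a,\beta,\rho,v$ for $a_q,\beta_q,\rho_k,v_k$. Let $g=\nabla F_k(w_{k+1})+(1-a)v$ and $v^+=(1-a)v-\beta g$. By (4), $\tilde v_k=\rho v^+$, which proves the first claim.

Suppose that $q\ge2$. Let $u=m(1-\beta)g$, and let $\Gamma^+$ and $H^+$ be the values of $\Gamma_{F_k}$ and $H_{F_k}$ at $(w_{k+1},u)$. Apply Lemma 1 with $\lambda=m(1-\beta)$ and expand $\|v^+\|^2$. By (7), the terms in $\langle g,v\rangle$ and $\|g\|^2$ cancel, leaving

$$W:=\alpha_{q-1}\Gamma^++\tfrac12\psi_{q-1}\|v^+\|^2\le V_k .$$

Again by (7),

$$\frac{\alpha_{q-1}\|u\|^2}{2M}\le\frac{\alpha_q\|g\|^2}{2M}=\frac{\psi_{q-1}}4\|(1-a)v-v^+\|^2\le\frac{\psi_q}2\|v\|^2+\frac{\psi_{q-1}}2\|v^+\|^2 ,$$

so $\alpha_{q-1}H^+\le2V_k$. By (9), or by invariance under linear terms in the case (1),

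$$\Gamma_{F_{k+1}}(w_{k+1},ms_{k+1})\le\rho^2\Gamma^++\rho(1-\rho)H^+ .$$

It follows that

$$\alpha_{q-1}\Gamma_{F_{k+1}}(w_{k+1},ms_{k+1})+\tfrac12\psi_{q-1}\|\tilde v_k\|^2\le\rho^2W+2\rho(1-\rho)V_k\le V_k,$$

which is (11).

If $q=1$, then $a=\beta=\delta$. Lemma 1 with $\lambda=1-\delta$ gives

$$W:=H_{F_K}(w_{K+1},(1-\delta)g)+\tfrac12\|v^+\|^2\le V_K,$$

because the cross terms cancel and the coefficient of $\|g\|^2$ is $\delta^2/2-(1-\delta^2)/(2M)=0$. Now (9), or invariance under linear terms, gives (11).

In both cases $\psi_{q-1}\|v^+\|^2\le2V_k$, which proves nonnegativity. Also $\psi_{q-1}(1-a)^2\|v\|^2\le2V_k$. The last claim follows from $\beta\nabla F_k(w_{k+1})=(1-\beta)(1-a)v-v^+$ and $\beta\ge\delta$. ∎

Under (1), $\Delta_k=\frac1N\sum_{n_k<n\le n_{k+1}}t(x_n)$ has mean zero and is independent of $\tilde v_k$. Hence

$$\mathrm EV_{k+1}\le\mathrm EV_k+\tfrac12\psi_{K-k}\mathrm E\|\Delta_k\|^2. \tag{12}$$

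Each sample in $\Delta_k$ has $q_n=K-k$ and contributes at most $\sigma^2/N^2$ to $\mathrm E\|\Delta_k\|^2$. Since $2\mathrm EV_1\le\psi_K(G^2+n_1\sigma^2/N^2)$, summation gives $\mathrm EV_{K+1}\le\Psi$. ∎

## Appendix C: Proof of Theorem 1, converse

We build an instance of the form (1). Its update answers determine the values and gradients of all stored losses, so the bound applies to both minimax gaps. The instance is a chain of the type used in [9], [10], to which each arriving sample adds weight. Randomized learners are handled by a random rotation and an insensitive zone, as in [14].

**1) Data.** Put $\sigma_0=G$, $q_0=K$, and $\sigma_n=\sigma/N$ for $n\ge1$. Steps 1–5 hold for arbitrary $\sigma_n\ge0$. Take orthonormal vectors $\mathbf u_0,\dots,\mathbf u_N,\mathbf e_1,\dots,\mathbf e_{K+1}$. Give $\mathbf e_k$ the *level* $k$, and give $\mathbf u_n$ the level $K+1-q_n$. Let $\omega_0=1$, and let $\omega_1,\dots,\omega_N$ be independent uniform signs. Set

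$$t(x_n)=N\sigma_n\omega_n\mathbf u_n,\qquad b=\sum_{n=0}^N\sigma_n\omega_n\mathbf u_n .$$

**2) Scalars.** Let $z_n=\sigma_n/(2-\alpha_{q_n})$ if $q_n\ge1$, and $z_n=\sigma_n$ otherwise. Let $J_k$ be the sum of $mz_n^2$ over the $\mathbf u_n$ of level $k$. Start from $I_1=0$. For $k\le K$ and $q=K+1-k$, define $\gamma_k,r_k,y_k\ge0$ by

$$r_k=\frac{\beta_{q+1}\gamma_k}{2-\alpha_q},\qquad y_k=r_k+\frac{\gamma_k}M,\qquad \gamma_ky_k=I_k,$$

and put

$$\nu_k=m(\alpha_qr_k-y_k),\qquad I_{k+1}=(\nu_k+\gamma_k)r_k+J_k .$$

We have $\nu_k+\gamma_k=m(\gamma_k-(1-\alpha_q)r_k)\ge0$, so $I_{k+1}\ge0$. By (8), $I_k=\gamma_kr_k(1-\beta_{q+1}/2)/(1-\beta_{q+1})$. Together with (7), this gives

$$\alpha_q(I_{k+1}-J_k)-\tfrac m2\alpha_q^2r_k^2=m\alpha_q\gamma_kr_k\big(1-\tfrac12\beta_{q+1}\big)=\alpha_{q+1}I_k. \tag{13}$$

Finally, let $\gamma_{K+1}=\sqrt{M\delta I_{K+1}}$ and $y_{K+1}=\sqrt{\delta I_{K+1}/m}$, whose product is $I_{K+1}$. Set $y=\sum_ky_k\mathbf e_k+\sum_n\omega_nz_n\mathbf u_n$. Its norm does not depend on the signs.

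**3) The loss.** Fix $\eta>0$. Define convex functions by $P_1=0$ and

$$\begin{aligned}P_{k+1}(w)=P_k(w)&+\sum_{\mathbf u_n\text{ of level }k}mz_n\big(|\langle\mathbf u_n,w\rangle|-\eta\big)_+\\&+(\nu_k+\gamma_k)\Big(\langle\mathbf e_k,w\rangle-\frac{\gamma_k}M\Big)-\gamma_{k+1}\langle\mathbf e_{k+1},w\rangle-\eta .\end{aligned} \tag{14}$$

Let

$$\varphi=\max\{P_1,\dots,P_{K+1},\|\cdot\|^2-\|y\|^2\},\qquad \phi(w)=\min_z\big\{\varphi(z)+\tfrac M2\|w-z\|^2\big\},$$

and let $h(w)=\frac12\|w\|^2+\phi(w)-G\langle\mathbf u_0,w\rangle$. The Moreau envelope $\phi$ is convex and $M$-smooth. Since $\varphi\ge0=\varphi(0)$, we have $\nabla\phi(0)=0$. Thus (A1)–(A3) hold, and

$$\mathcal L(w)=\tfrac12\|w\|^2+\phi(w)-\langle b,w\rangle.$$

**4) One level per update.** Obtain $\varphi^{(k)}$ from $\varphi$ by deleting $P_{k+1},\dots,P_{K+1}$, and let $\phi^{(k)}$ be its envelope. It involves only vectors of level at most $k$.

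We claim that there are $D$ and $\eta'\in(0,\eta]$, independent of $d$, with the following property. If $\|w\|\ge D$, or if all coordinates of $w$ of level at least $k$ are at most $\eta'$ in absolute value, then $\phi$ and $\phi^{(k)}$ have the same value and gradient at $w$.

Let $\bar w$ attain the minimum defining $\phi^{(k)}(w)$. Since $\varphi\ge\varphi^{(k)}$, it suffices to show that $\varphi(\bar w)=\varphi^{(k)}(\bar w)$. Optimality gives

$$\bar w=\frac{w-g/M}{1+2\lambda_0/M},\qquad g=\sum_{j=1}^k\lambda_jg_j,\qquad g_j\in\partial P_j(\bar w),$$

for a probability vector $(\lambda_0,\dots,\lambda_k)$. The $P_j$ are Lipschitz, so for large $\|w\|$ the quadratic term dominates all of them at $\bar w$.

In the other case, the only component of $g$ of level at least $k$ is $-\lambda_k\gamma_k\mathbf e_k$. Thus $\langle\mathbf e_k,\bar w\rangle\le\gamma_k/M+\eta'$, and the other coordinates of $\bar w$ of level at least $k$ are at most $\eta'$ in absolute value. For small $\eta'$, (14) gives $P_{j+1}(\bar w)\le P_j(\bar w)$ for all $j\ge k$. This proves the claim.

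Draw the orthonormal vectors uniformly at random. Run any learner with $\phi^{(k)}$ in place of $\phi$ at update $k$, and count its output as query $K+1$. Query $k$ is then a function of the learner's seed, the signs and the vectors of level below $k$. Given these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-N-K-2$.

By Chebyshev's inequality and a union bound, all $K+1$ queries satisfy the condition of the claim with probability $1-O(1/d)$. On this event, the modified run coincides with the true run.

**5) The gap.** Enlarge $D$ so that $\|\hat w\|\ge D$ forces a gap above $\Psi$. We may then assume that the coordinates of $\hat w$ of level $K+1$ are at most $\eta$ in absolute value.

By the definition of $I_{k+1}$, the increments in (14) vanish at $y$ when $\eta=0$, and they are nonpositive there when $\eta>0$. So $\varphi(y)=0$ and $\phi(w)\le\frac M2\|w-y\|^2$. This yields

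$$\min\mathcal L\le\tfrac m2\|y-b\|^2-\tfrac12\|b\|^2 .$$

Let

$$\hat g=\sum_{n:q_n\ge1}m\omega_nz_n\mathbf u_n+\sum_{k\le K}\nu_k\mathbf e_k-\gamma_{K+1}\mathbf e_{K+1}.$$

Using $(|x|-\eta)_+\ge\omega_nx-\eta$ in (14) gives $P_{K+1}(z)\ge\langle\hat g,z-y\rangle-O(\eta)$. Hence $\phi(w)\ge\langle\hat g,w-y\rangle-\|\hat g\|^2/(2M)-O(\eta)$. With $\Pi$ the projection onto the levels at most $K$, the gap is at least

$$\tfrac12\|b\|^2-\tfrac m2\|y-b\|^2-\tfrac12\|\Pi(b-\hat g)\|^2-\langle\hat g,y\rangle-\frac{\|\hat g\|^2}{2M}-O(\eta).$$

We evaluate this expression coordinate by coordinate. For $k\le K$, the coordinate $\mathbf e_k$ contributes $-(\nu_k+my_k)^2/(2m)=-\frac m2\alpha_q^2r_k^2$. The coordinate $\mathbf e_{K+1}$ contributes $\alpha_1I_{K+1}$. By (13), these terms telescope to $\sum_{k\le K}\alpha_{K+1-k}J_k$.

Distribute this sum over the data coordinates according to the definition of $J_k$. The total for $\mathbf u_n$ is then

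$$\begin{cases}m\big[2\sigma_nz_n-(2-\alpha_{q_n})z_n^2-\tfrac12\sigma_n^2\big],&q_n\ge1,\\[2pt] \tfrac12\sigma_n^2-\tfrac m2(z_n-\sigma_n)^2,&q_n=0.\end{cases} \tag{15}$$

For our choice of $z_n$, both expressions equal $\frac12\psi_{q_n}\sigma_n^2$. Some fixed choice of the orthonormal vectors therefore has expected gap at least $(1-O(1/d))(\Psi-O(\eta))$. Letting $d\to\infty$ and then $\eta\to0$ proves (5).

**6) Identically distributed samples.** Use $R$ data vectors besides $\mathbf u_0$, and draw each $t(x_n)$ uniformly from $\{\pm\sigma\mathbf u_1,\dots,\pm\sigma\mathbf u_R\}$. In Step 2, take $z_n=\sigma/(2N)$ for $1\le n\le N$. In $P_k$, for $k\ge2$, replace the data terms with $n\ge1$ by $m\sigma/(2N)$ times the sum of the $n_{k-1}$ largest among

$$(|\langle\mathbf u_j,w\rangle|-\eta)_+,\qquad j=1,\dots,R.$$

This function is convex and does not depend on the data.

As $R\to\infty$, the $N$ indices drawn are distinct with probability tending to one. Condition on such a draw, relabel the indices $1,\dots,N$, and give the unused vectors level $K+1$. In $\varphi^{(k)}$, select the largest terms only among levels below $k$. We still have $\varphi^{(k)}\le\varphi$.

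In the second case of Step 4, the terms of level at least $k$ vanish at $\bar w$. The restriction therefore changes nothing there, and the data sums in $P_k,\dots,P_{K+1}$ coincide. So Step 4 remains valid, and so does Step 5 up to (15).

Now (15) equals $\frac12\psi_{q_n}\sigma_n^2$ times $m/(m+\psi_{q_n})$ if $n\ge1$ and $q_n\ge1$. If $q_n=0$, the factor is $1-m/4\ge m/(m+\psi_1)$. Since $\psi_1\le m$, this proves (6). ∎

## Appendix D: Proof of Theorem 2

For general losses, $\Delta_k=-n_{k+1}^{-1}\sum_{n_k<n\le n_{k+1}}\nabla\ell(w_{k+1},x_n)$. Let $\Delta_k^\circ$ be the same expression with $w^\circ$ in place of $w_{k+1}$. It has mean zero and is independent of $\tilde v_k$. Smoothness and strong convexity give

$$\|\Delta_k-\Delta_k^\circ\|\le\kappa(1-\rho_k)\|w_{k+1}-w^\circ\|\le\kappa(1-\rho_k)\big(\|\nabla F_k(w_{k+1})\|+\|\nabla F_k(w^\circ)\|\big).$$

Let $Y_k=\sqrt{2\mathrm EV_k}$ and

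$$C_k^2=\psi_{K-k}\,\sigma^2\,\frac{n_{k+1}-n_k}{n_{k+1}^2},\qquad B_k=\kappa C_k\sqrt{\frac{n_{k+1}-n_k}{n_k}} .$$

Lemma 2, Minkowski's inequality and $\mathrm E\|\nabla F_k(w^\circ)\|^2\le\sigma^2/n_k$ yield

$$Y_{k+1}\le\sqrt{Y_k^2+C_k^2}+2\kappa^{3/2}(1-\rho_k)Y_k+B_k .$$

Since $1+2\kappa^{3/2}(1-\rho_k)\le\rho_k^{-2\kappa^{3/2}}$, induction gives, for $i\le j$,

$$Y_j\le\Big(\frac{n_j}{n_i}\Big)^{2\kappa^{3/2}}\Big[\Big(Y_i^2+\sum_{k=i}^{j-1}C_k^2\Big)^{1/2}+\sum_{k=i}^{j-1}B_k\Big]. \tag{16}$$

By (A1)–(A3), $\|w^\circ\|\le G$. The centered part of $\nabla F_1(0)-\nabla F_1(w^\circ)$ thus has second moment at most $\kappa^2G^2/n_1$, and

$$Y_1\le(1+\kappa/\sqrt{n_1})\sqrt{\psi_K(G^2+\sigma^2/n_1)} .$$

*(a)* Let $S=\psi_K(G^2+\sigma^2/n_1)+\sum_kC_k^2$. Then $S\le2\Psi/(1-\varepsilon)^2$. The Cauchy–Schwarz inequality gives $\sum_kB_k\le\kappa\sqrt{2\varepsilon S}$, and we have $1/n_1\le2\varepsilon$. By (16),

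$$Y_{K+1}\le(1-\varepsilon)^{-2\kappa^{3/2}}(1+3\kappa\sqrt\varepsilon)\sqrt S.$$

The expected gap is at most $Y_{K+1}^2/2$, which proves (a).

*(b)* Fix $\varepsilon\in(0,1/2]$, and let $i$ be the first update with $n_i\ge(1-\varepsilon)N$. If $i=1$, apply (a).

Otherwise, let $j$ be the first update with $n_j=n_K$. The link rate and the bound on packet sizes give $n_j-n_{i-1}\le(j-i+1)\tau_p+o(N)$. Hence $j-i\ge(\varepsilon-o(1))N/\tau_p$. At most $N$ of the $C_k$ are nonzero, so (16) from $1$ to $i$ gives

$$Y_i^2\le N^{O(1)}\psi_{K+1-i}\le N^{O(1)}(1-\delta)^{2(j-i)}\psi_{K+1-j}=o(\Psi),$$

where we used $2\Psi\ge\psi_{K+1-j}\sigma^2/N^2$. Applying (16) from $i$ to $K+1$ now gives the bound of (a) up to a factor $1+o(1)$. Let $\varepsilon\to0$ and use Theorem 1. ∎

## Appendix E: Proofs of the corollaries

*Corollary 1.* Put $\hat b_{K+1}=b$ and $\mathrm{mmse}_{K+1}=0$. The vectors $\Delta_k=\hat b_{k+1}-\hat b_k$ are martingale differences, so (12) holds with $\mathrm E\|\Delta_k\|^2=\mathrm{mmse}_k-\mathrm{mmse}_{k+1}$. Therefore

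$$2\mathrm EV_{K+1}\le\sum_{k=0}^K\psi_{K-k}(\mathrm{mmse}_k-\mathrm{mmse}_{k+1})=\mathrm E_\Theta[\mathrm{mmse}_{K-\Theta}].$$

For the converse, apply Steps 1–5 of Appendix C with $K+1$ samples and $q_n=K+1-n$. Take $\sigma_1^2=\mathrm{mmse}_0-\mathrm{mmse}_1-G^2$, and $\sigma_n^2=\mathrm{mmse}_{n-1}-\mathrm{mmse}_n$ for $n\ge2$. ∎

*Corollary 2, lower bounds.* By Theorem 1, the target requires $\Psi\le\sigma^2e^{-\Lambda}/N^2$ in each of the stated models. This forces $q_N\ge1$, so all samples are sent.

Let $\xi_j=T-t_j-\theta(\Lambda-2)$, with $t_0=0$. By (3), $1\le N_j\le e^{\xi_j/\theta}$. Hence $\xi_B\ge0$, $\xi_0\ge N$ and

$$\xi_{j-1}\le\xi_j+e^{\xi_j/\theta}+n_o .$$

For a large constant $A\ge1$, this implies $A(1+\xi_{j-1})\le e^{A(1+\xi_j)}$. So $\log^*N\le B+\log^*(A(1+\xi_B))$, and

$$T-N-\theta(\Lambda-2)=Bn_o+\xi_B\ge n_o\log^*N-O(1).$$

For equal sizes, $Bn_o+\xi_B\ge Bn_o+\theta\ln(N/B)\ge\theta\ln N-O(1)$.

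*Corollary 2, upper bound.* Let $R_j$ be the number of samples left after packet $j$, with $R_0=N$. Take $R_j=\lceil3\theta\ln R_{j-1}\rceil$ while $R_{j-1}$ exceeds a constant $R^*$, and then send the rest in one packet.

Let $A=6\theta+1$. Choose $R^*\ge A$ so large that each step before the last has $R_j\le R_{j-1}/2$ and $R_j/A\le\ln(R_{j-1}/A)$. Then $B\le\log^*N+O(1)$. Since $T-t_j\ge T-t_B+R_j$, (3) gives

$$N^2\Psi\le O(1)\,e^{-(T-t_B)/\theta}\Big(N^2e^{-R_1/\theta}+\sum_{j=1}^BR_{j-1}e^{-R_j/\theta}\Big).$$

The term in parentheses is bounded, because $e^{-R_j/\theta}\le R_{j-1}^{-3}$ for $j<B$ and $R_{B-1}\le R^*$. As $n_1\ge N/2$, Theorem 2(a) bounds the gap by a constant times $\Psi$. A deadline $T=N+Bn_o+\theta\Lambda+O(1)$ therefore suffices. ∎

## References

[1] N. Skatchkovsky and O. Simeone, "Optimizing pipelined computation and communication for latency-constrained edge learning," arXiv:1906.04488, 2019.

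[2] H. Daneshmand, A. Lucchi, and T. Hofmann, "Starting small: Learning with adaptive sample sizes," ICML, 2016.

[3] E. Jothimurugesan, A. Tahmasbi, P. Gibbons, and S. Tirthapura, "Variance-reduced stochastic gradient descent on streaming data," NeurIPS, 2018.

[4] I. Mavrothalassitis, S. Skoulakis, L. T. Dadi, and V. Cevher, "Efficient continual finite-sum minimization," ICLR, 2024.

[5] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400.

[6] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," arXiv:2108.07356.

[7] Y. Demidovich and P. Richtárik, "Drift, computation, and prediction: Toward an optimization foundation for continual learning," arXiv:2612.43520.

[8] A. Taylor and Y. Drori, "An optimal gradient method for smooth strongly convex minimization," *Math. Program.*, 2023.

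[9] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *J. Complexity*, 2022.

[10] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360.

[11] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, 2021.

[12] J. Kim, A. Ozdaglar, C. Park, and E. K. Ryu, "Time-reversed dissipation induces duality between minimizing gradient norm and function value," NeurIPS, 2023.

[13] G. Lan and Y. Zhou, "An optimal randomized incremental gradient method," *Math. Program.*, 2018.

[14] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," NeurIPS, 2016.
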